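\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Note on How Small the Additive Constant\\ in the Squint Bound Can Be}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Orabona26} showed that Squint with a Gaussian prior on the betting fractions has regret at most $\sqrt{cT(\KL(\bu;\bpi)+a)}$, with $c=8$ and $a=\ln 2$.
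In this note, I determine how small $a$ can be as $c$ grows.
The answer is $\Theta(1/c)$ for symmetric priors, such as the Gaussian one, and $\Theta(c^{-3}\ln c)$ for priors on nonnegative fractions, as in the original Squint.
Instead, an asymmetric prior with a little mass on the \emph{negative} fractions makes $a$ exponentially small.
Finally, the optimal value over all algorithms is $\Theta(c^{-4}e^{-2c})$.
\end{abstract}

\section{Background}
In learning with expert advice, in each round $t=1,\dots,T$ an algorithm chooses $\bx_t\in\Delta^{d-1}$ and then observes the losses $\bg_t\in[0,1]^d$. Its regret against $\bu\in\Delta^{d-1}$ is $R_T(\bu)=\sum_{t=1}^T\langle\bg_t,\bx_t-\bu\rangle$.
Fix a distribution $\bpi$ over the experts, with full support. If $\KL(\bu;\bpi)$ is known, Hedge can be tuned to have regret at most $\sqrt{T\KL(\bu;\bpi)/2}$. Parameter-free algorithms compete with all the comparators at once, through bounds of the form
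\begin{equation}
\label{eq:goal}
R_T(\bu)\leq\sqrt{c\,T\,(\KL(\bu;\bpi)+a)},\quad\forall\bu\in\Delta^{d-1}~.
\end{equation}
For Squint~\citep{KoolenVE15}, $a$ is of order $\ln\ln T$. \citet{ChernovV10} and \citet{OrabonaP16} obtained a constant $a$, the latter with $(c,a)=(3,3)$, using the shifted Krichevsky--Trofimov (KT) potentials. Recently, \citet{Orabona26} proved that Squint itself achieves $(c,a)=(8,\ln2)$, once its prior on the betting fractions is replaced by a Gaussian centered at zero.

The constant $a$ has a concrete meaning. The algorithm may lose $\sqrt{caT}$ against somebody who just plays $\bpi$, and \eqref{eq:goal} scales like the bound of tuned Hedge only when $\KL(\bu;\bpi)\gtrsim a$. Since a change of prior brought $a$ from $\ln\ln T$ down to $\ln 2$, one may ask how much further a change of prior can go, and how far any algorithm can go.

The answer depends on a detail of the construction. The original Squint uses only nonnegative betting fractions, while \citet{Orabona26} allows both signs in order to simplify the proof. We will see that this choice also makes the family of algorithms exponentially more powerful, but only if the prior is not symmetric.

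\section{Main Result}
Let us first define the algorithms. For a prior $F$ on $[-1/2,1/2]$, let
\[
W(S,Q)=\int e^{\beta S-\beta^2Q}\dd F(\beta),\qquad w=\partial_S W,\qquad m=w/W~.
\]
Each expert $i$ has a state $(S_i,Q_i,M_i)$, initially $(0,0,1)$, and bets $b_i=m(S_i,Q_i)M_i$. As in \citet{OrabonaP16}, we predict $x_{t,i}\propto\pi_i[b_i]_+$, or $\bx_t=\bpi$ if no bet is positive. The coin of expert $i$ is $r_i=\langle\bg_t,\bx_t\rangle-g_{t,i}$ if $b_i>0$, and it is clipped to the positive part of this number otherwise. Then, $S_i$ increases by $r_i$ and $Q_i$ increases by $q(r_i)$. There are two design choices:
\begin{itemize}
\item $q(r)=r^2$ (data-dependent) or $q(r)=1$ (data-independent);
\item $M_i$ becomes $M_i+b_ir_i$ (\emph{wealth version}) or the new value of $W(S_i,Q_i)$ (\emph{potential version}).
\end{itemize}
I will call all four algorithms Squint, and the results hold for each of them. \citet{Orabona26} uses the wealth version. \citet{KoolenVE15} use the data-dependent potential version with a \emph{nonnegative} prior, that is, one supported on $[0,1/2]$.

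For a class of algorithms, let $a(c)$ be the infimum of the $a\geq0$ such that, for all $T$, $d$, and $\bpi$, some algorithm in the class satisfies \eqref{eq:goal} on all loss sequences. In particular, $F$ may depend on $c$, $T$, and $\bpi$.

\begin{theorem}
\label{thm:main}
As $c\to\infty$,
\[
a(c)=
\begin{cases}
\Theta(1/c) & \text{for Squint with symmetric priors,}\\
\Theta(c^{-3}\ln c) & \text{for Squint with nonnegative priors,}\\
e^{-\Theta(c)} & \text{for Squint with arbitrary priors,}\\
\Theta(c^{-4}e^{-2c}) & \text{for arbitrary algorithms.}
\end{cases}
\]
\end{theorem}

The lower bounds concern the actual regret of the algorithms, so no better analysis can avoid them. They use at most four experts. Section~\ref{sec:upper} proves the first three upper bounds, and Section~\ref{sec:lower} the first two lower bounds. Section~\ref{sec:minimax} proves the last line, which also gives the third lower bound.

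We will write $\KL=\KL(\bu;\bpi)$, $h_i=u_i/\pi_i-1$, and $\tau=\|\bu-\bpi\|_1=\sum_i\pi_i|h_i|\leq2$. We need three inequalities:
\begin{align}
\langle\bu,\bz\rangle&\leq\KL+\ln\textstyle\sum_i\pi_ie^{z_i},\quad\forall\bz\in\R^d,\label{eq:dv}\\
\tau^2+\tau^4/18&\leq2\KL,\label{eq:pinsker}\\
\textstyle\sum_i\pi_i|h_i|\ln(1+|h_i|/4)&\leq\KL~.\label{eq:entropy}
\end{align}
The first is the change of measure inequality. The second is Kullback's refinement of Pinsker's inequality~\citep[see][]{FedotovHT03}. For the third, write $\KL=\sum_i\pi_ik(h_i)$ with $k(h)=(1+h)\ln(1+h)-h$, and note that $k(h)\geq k(|h|)$. The function $k(z)-z\ln(1+z/4)$ vanishes at $0$, and for $z\geq0$ its derivative is $\ln(1+3v)-v\geq0$, where $v=z/(4+z)\in[0,1]$.

\subsection{Adding a Point Mass to the Gaussian Prior}
\label{sec:upper}

From $e^{z-z^2}\leq1+z$ for $|z|\leq1/2$, we have
\begin{equation}
\label{eq:step}
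W(S+r,Q+q(r))\leq W(S,Q)\,(1+m(S,Q)\,r),\quad\forall r\in[-1,1]~.
\end{equation}
So, in both versions $M_i\geq W(S_i,Q_i)$, and $M_i$ increases by at most $b_ir_i$ in each round. The choice of $\bx_t$ and the clipping give $\sum_i\pi_ib_ir_i\leq0$. Since $Q_i\leq T$, after $T$ rounds we obtain the standard guarantees
\begin{equation}
\label{eq:invariant}
\sum_i\pi_iW(S_i,T)\leq1\qquad\text{and}\qquad R_T(\bu)\leq\sum_iu_iS_i~.
\end{equation}

Let $N$ be the prior with density proportional to $e^{-T\beta^2}$ on $[-1/2,1/2]$. \citet{Orabona26} proves that
\begin{equation}
\label{eq:gaussian}
\int e^{\beta S-\beta^2T}\dd N(\beta)\geq\frac12\exp\left(\frac{S^2}{8T}\right),\quad\forall |S|\leq T~.
\end{equation}
With \eqref{eq:invariant} and \eqref{eq:dv}, this gives the pair $(8,\ln2)$. Hence, for symmetric priors $a(c)\leq(8\ln2)/c$ when $c\geq8$.

Now, let $N^+$ be $N$ conditioned on $\beta\geq0$. For $\epsilon\in(0,1/2]$, consider the priors
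\[
F^+_\epsilon=(1-\epsilon^2)\,\delta_{\epsilon/\sqrt T}+\epsilon^2N^+
\qquad\text{and}\qquad
F_\epsilon=(1-\epsilon^2)\,\delta_{\epsilon/\sqrt T}+\epsilon^2N~.
\]
They differ only in whether the negative half of the Gaussian is kept.

\begin{proposition}
\label{prop:upper}
For all $\bu$, Squint with the prior $F^+_\epsilon$ guarantees
\begin{equation}
\label{eq:onesided}
\frac{R_T(\bu)}{\sqrt T}\leq\min\left\{3\epsilon+\frac{\KL}{\epsilon},\ \sqrt{8\KL+8\ln\frac{3}{\epsilon^2}}\right\},
\end{equation}
and Squint with the prior $F_\epsilon$ guarantees
\begin{equation}
\label{eq:twosided}
\frac{R_T(\bu)}{\sqrt T}
\leq3\epsilon+\sum_i|u_i-\pi_i|\sqrt{8\ln\left(e+\frac{3|h_i|}{\epsilon}\right)}
\leq3\epsilon+4\sqrt{\KL\cdot\ln\frac{33}{\epsilon}}~.
\end{equation}
\end{proposition}

\begin{proof}
Let $s_i=S_i/\sqrt T$, so that $R_T(\bu)\leq\sqrt T\langle\bu,\bs\rangle$.

Consider $F^+_\epsilon$. Keeping only the point mass in \eqref{eq:invariant}, we get $\sum_i\pi_ie^{\epsilon s_i}\leq e^{\epsilon^2}/(1-\epsilon^2)\leq e^{3\epsilon^2}$. For $S\geq0$, \eqref{eq:gaussian} also holds for $N^+$. So, keeping only $N^+$, we get $\sum_i\pi_ie^{[s_i]_+^2/8}\leq1+2/\epsilon^2\leq3/\epsilon^2$. Applying \eqref{eq:dv} to both, and Jensen's inequality to the second, gives \eqref{eq:onesided}.

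Consider $F_\epsilon$. This time we keep both components, and we use $e^z\geq1+z$ for the point mass:
\[
(1-\epsilon^2)\left(1-\epsilon^2+\epsilon\langle\bpi,\bs\rangle\right)+\frac{\epsilon^2}{2}\sum_i\pi_ie^{s_i^2/8}\leq1~.
\]
Rearranging, $\langle\bpi,\bs\rangle+\frac\epsilon2\sum_i\pi_ie^{s_i^2/8}\leq\frac{2\epsilon}{1-\epsilon^2}\leq3\epsilon$. Hence,
\[
\langle\bu,\bs\rangle\leq3\epsilon+\sum_i\pi_i\left(h_is_i-\frac\epsilon2e^{s_i^2/8}\right)~.
\]
Let $\lambda_i=\sqrt{8\ln(e+3|h_i|/\epsilon)}\geq\sqrt8$. For $s\geq\lambda_i$, the derivative of $\frac\epsilon2e^{s^2/8}$ is at least $|h_i|$. So, the $i$-th parenthesis is at most $|h_i|\lambda_i$, which proves the first inequality in \eqref{eq:twosided}. For the second one, use $e+3z/\epsilon\leq\frac{12}{\epsilon}(1+z/4)$, Cauchy--Schwarz, \eqref{eq:entropy}, and \eqref{eq:pinsker}:
\[
\Big(\sum_i\pi_i|h_i|\lambda_i\Big)^2\leq8\tau\left(\tau\ln\frac{12}{\epsilon}+\KL\right)\leq16\KL\cdot\ln\frac{12e}{\epsilon}~.\qedhere
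\]
\end{proof}

By Cauchy--Schwarz, \eqref{eq:twosided} implies \eqref{eq:goal} with $c=9+16\ln(33/\epsilon)$ and $a=\epsilon^2$. So, for arbitrary priors, $a(c)\leq e^{-(c-65)/8}$ when $c\geq77$.

For nonnegative priors, let $c\geq30$ and $\epsilon=8\sqrt{\ln c}/c$. If $\KL\leq c\epsilon^2/2$, the square of the first term in \eqref{eq:onesided} is at most $c\KL+18\epsilon^2$. Otherwise, $c\KL>32\ln c$, and the square of the second term is at most $8\KL+16\ln c\leq c\KL$. Hence, $a(c)\leq1152\,c^{-3}\ln c$.

\subsection{Symmetric and Nonnegative Priors Cannot Do Better}
\label{sec:lower}

The key quantity is the \emph{effective learning rate}
\[
\kappa(S,Q)=\frac{\partial_Sw(S,Q)}{w(S,Q)}=\frac{\int\beta^2e^{\beta S-\beta^2Q}\dd F(\beta)}{\int\beta e^{\beta S-\beta^2Q}\dd F(\beta)},
\]
defined wherever $w>0$. We will first show that a small regret against $\bpi$ forces $\kappa$ to be small at some point. For a symmetric prior, $\kappa$ cannot be that small. For a nonnegative prior it can, but then $\kappa$ is also small for all lower values of $S$, and the algorithm is slow to abandon a bad expert. The prior $F_\epsilon$ escapes because its negative fractions make the bet of a bad expert cross zero.

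In this subsection, $F$ is symmetric or nonnegative. We assume $F\neq\delta_0$, because otherwise the algorithm always plays $\bpi$ and has linear regret. Then, for a nonnegative prior all the bets are positive. For a symmetric prior, $w(S,Q)=\int\beta\sinh(\beta S)e^{-\beta^2Q}\dd F(\beta)$, so the bet has the sign of $S$.

The algorithms are deterministic, so we can construct the losses adaptively. Moreover, we can always pad a loss sequence with zeros. So, if $R_T(\bpi)\leq U$ on all sequences, then $R_t(\bpi)\leq U$ for all $t\leq T$.

Split the experts in two groups $\cA$ and $\cB$, each of mass $1/2$ under $\bpi$, with a common state inside each group. To \emph{hit} a group means to give loss $1/2$ to its experts and loss $0$ to the others. Suppose that we hit a group with a positive bet and total weight $y$ under $\bx_t$. Then:
\begin{itemize}
\item No clipping occurs. The coin of this group is $-(1-y)/2$, and the coin of the other group is $y/2$.
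\item $R_t(\bpi)$ changes by $\frac12(y-\frac12)$, and $S_\cA+S_\cB$ changes by twice this amount.
\item Some bet is still positive afterwards. Indeed, either the other group had a positive bet and its $S$ increases, or $y=1$ and the coin of the hit group is $0$.
\end{itemize}
Starting from a state where some bet is positive, a \emph{block} consists of two rounds. First we hit a group with a positive bet, and then we hit the group that now has the larger weight. If both first moves are available, we choose the one that leads to the larger total increase of $R_t(\bpi)$. We call this increase the \emph{gain} $G$ of the block.

\begin{lemma}
\label{lemma:block}
We always have $G\geq0$. If $G\leq1/20$, then both bets are positive at the start of the block. Moreover, for each group, with state $(S,Q,M)$ at the start of the block, $Q$ increases by at least $1/25$ during the block, and there is $r\in[-0.3,0.3]$ such that
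\[
w(S+r,Q+q(r))>0\qquad\text{and}\qquad\kappa(S+r,Q+q(r))\leq400\,G~.
\]
\end{lemma}

\begin{proof}
Let $y$ be the initial weight of $\cA$. Let $y'$ and $y''$ be its weight after hitting $\cA$ and after hitting $\cB$, respectively. The two plans gain
\[
\tfrac12(y-\tfrac12)+\tfrac12|y'-\tfrac12|\qquad\text{and}\qquad\tfrac12(\tfrac12-y)+\tfrac12|y''-\tfrac12|~.
\]
We can always hit the heavier group first, so $G\geq\frac12|y-\frac12|\geq0$.

Suppose that $G\leq1/20$. Then $y\in[0.4,0.6]$, so both bets are positive and both plans are available. Summing their gains, $|y'-\frac12|+|y''-\frac12|\leq4G$. In particular, $y',y''\in[0.3,0.7]$, both bets are positive after either first move, and
\begin{equation}
\label{eq:logit}
\ln\frac{y''}{1-y''}-\ln\frac{y'}{1-y'}\leq\frac{4G}{0.21}\leq20\,G~.
\end{equation}

Fix a group. The two first moves give it the coins $\pm\rho$, for some $\rho\in[0.2,0.3]$. So, its $Q$ increases by at least $1/25$. Let $L(r)$ be the logarithm of its bet after receiving the coin $r$. By the sign properties above, $L$ is well defined on $[-\rho,\rho]$. The left-hand side of \eqref{eq:logit} is the sum over the two groups of $L(\rho)-L(-\rho)$. Hence, it is enough to prove that
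\begin{equation}
\label{eq:derivative}
L'(r)\geq\tfrac18\,\kappa(S+r,Q+q(r)),\quad\forall r\in[-\rho,\rho]~.
\end{equation}
Indeed, both terms of the sum are then nonnegative, and each group has $0.4\cdot\frac18\min_r\kappa\leq20\,G$.

Note that $|q'(r)|\leq0.6$. In the potential version, $L(r)=\ln w(S+r,Q+q(r))$. Its derivative is the ratio that defines $\kappa$, with an extra factor $1-\beta q'(r)\geq0.7$ in the upper integral. This gives \eqref{eq:derivative}.

In the wealth version, let $\mu$ and $v$ be the mean and the variance of $\beta$ under the distribution proportional to $e^{\beta(S+r)-\beta^2(Q+q(r))}\dd F$, and let $\mu_0=m(S,Q)$. Then $\mu,\mu_0\in(0,1/2]$, $\kappa=\mu+v/\mu$, and $L(r)=\ln\mu+\ln(1+\mu_0r)+\ln M$. Recall that $|\Cov(\beta,f(\beta))|\leq\ell v$ for any $\ell$-Lipschitz $f$. Since $\beta^2$ is $1$-Lipschitz on $[-1/2,1/2]$,
\[
L'(r)=\frac{\Cov(\beta,\beta-q'(r)\beta^2)}{\mu}+\frac{\mu_0}{1+\mu_0r}\geq0.4\left(\frac v\mu+\mu_0\right)~.
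\]
It remains to compare $\mu$ with $\mu_0$. We have $\mu_0-\mu=\Cov(\beta,\omega)/\E[\omega]$, where $\omega=e^{-\beta r+\beta^2q(r)}$ is at least $e^{-0.15}$ and is $1.3e^{0.4}$-Lipschitz in $\beta$. So, $\mu\leq\mu_0+3v\leq\mu_0+1.5\,v/\mu$. Therefore, $\kappa\leq2.5\,(v/\mu+\mu_0)\leq8L'(r)$.
\end{proof}

\begin{proposition}
\label{prop:symmetric}
Let $F$ be symmetric, $\bpi=(1/2,1/2)$, and $T\geq3$. If $R_T(\bpi)\leq U$ on all loss sequences, then $U(2U+1)\geq\lfloor(T-1)/2\rfloor/400$.
\end{proposition}

\begin{proof}
From $\sinh z\leq z\cosh z$ for $z\geq0$, we have $\kappa(S,Q)\geq1/S$ for $S>0$. Hit $\cA$ in the first round. This leaves $R_1(\bpi)=0$, $S_\cA=0$, and $S_\cB=1/4$. Then, play $n=\lfloor(T-1)/2\rfloor$ blocks. Throughout, $S_\cA+S_\cB=\frac14+2R_t(\bpi)\leq\frac14+2U$.

Some block has $G\leq U/n$. If $U/n>1/20$, we are done. Otherwise, Lemma~\ref{lemma:block} applies to this block. At its start $S_\cA$ and $S_\cB$ are positive, so each one is at most $\frac14+2U$. The lemma then gives $\frac1{2U+1}\leq\frac{400U}{n}$.
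\end{proof}

Taking $U=\sqrt{caT}$ and $T\to\infty$, we get $a(c)\geq1/(1600c)$ for symmetric priors. The same proof covers the shifted KT algorithm with any shift $\delta\geq0$. Its bet is $\frac{S}{t+\delta}$ times the wealth, so $L'(r)\geq1/(S+r)$ holds directly.

\begin{proposition}
\label{prop:nonnegative}
There are absolute constants $\epsilon_0,C>0$ such that the following holds. Let $F$ be nonnegative, $p\in(0,1/2]$, and $\bpi=(\frac{1-p}2,\frac p2,\frac{1-p}2,\frac p2)$. Suppose that $R_T(\bpi)\leq\epsilon\sqrt T$ on all loss sequences, where $T^{-1/2}\leq\epsilon\leq\epsilon_0$. Then, there are a loss sequence and a comparator $\bu$, with $\KL\leq p$, $\tau=p$, and $\max_i|h_i|\leq1$, such that
\[
R_T(\bu)\geq\frac{\sqrt T}{C}\min\left\{\frac p\epsilon,\ \sqrt{\ln\frac1\epsilon}\right\}~.
\]
\end{proposition}

For every $p\in[\epsilon^2,1/2]$, this matches \eqref{eq:onesided} up to a constant factor. In the potential version the proof uses only the measure $\beta\dd F(\beta)$. So, it also covers the improper prior $\mathrm{d}\beta/\beta$ of \citet{KoolenVE15}.

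\begin{proof}
\emph{Step 1: how fast a bet can change.}
Here $\kappa(S,Q)$ is the mean of $\beta$ under the probability distribution $\nu_{S,Q}$ proportional to $\beta e^{\beta S-\beta^2Q}\dd F$. Since $\beta$ and $\beta^2$ are both increasing on $[0,1/2]$, $\kappa$ is nondecreasing in $S$, while $\kappa$, $m$, and $w$ are nonincreasing in $Q$. Suppose that a coin $r$ changes a bet from $b$ to $b'$. Then
\[
\frac{w(S+r,Q+q(r))}{w(S,Q)}\leq\frac{b'}{b}\leq\frac{w(S+r,Q)}{w(S,Q)}~.
\]
This is immediate in the potential version. In the wealth version, $\frac{b'}b=\frac{m(S+r,Q+q(r))}{m(S,Q)}(1+m(S,Q)r)$. The lower bound follows from \eqref{eq:step}. The upper bound follows from the monotonicity of $m$ and from $1+m(S,Q)r\leq W(S+r,Q)/W(S,Q)$.

The left-hand side above is the mean of $e^{\beta r-\beta^2q(r)}\geq e^{-3\beta/2}$ under $\nu_{S,Q}$. Using Jensen's inequality on the left and $\partial_S\ln w=\kappa$ on the right, we obtain
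\begin{equation}
\label{eq:speed}
\ln\frac{b'}b\geq-\frac32\kappa(S,Q),\qquad\text{and}\qquad\ln\frac{b'}b\leq r\,\kappa(S+r,Q)\quad\text{if } r\geq0~.
\end{equation}

\emph{Step 2: making the learning rate small.}
Define
\[
U=\epsilon\sqrt T,\quad n=\lfloor T/6\rfloor,\quad D=\frac n{60},\quad\kappa^\star=\frac{400U}{n},\quad H=\sqrt{D\ln(1/\epsilon)}~.
\]
We have $U\geq1$, $T\geq\epsilon_0^{-2}$, and $\kappa^\star=\Theta(\epsilon/\sqrt T)$. So, for a small enough $\epsilon_0$,
\begin{equation}
\label{eq:small}
n\geq300,\qquad U\leq\frac n{40},\qquad U+1\leq\sqrt D,\qquad\kappa^\star\sqrt D\leq\frac15,\qquad2H\kappa^\star\sqrt{e/\epsilon}\leq1~.
\end{equation}
Play $2n$ blocks with $\cA=\{1,2\}$ and $\cB=\{3,4\}$. Their gains are nonnegative and sum to at most $U$. So, one of the first $n$ blocks has $G\leq U/n$. Lemma~\ref{lemma:block}, applied to this block, gives for each group a point $(S^\star,Q^\star)$ with $\kappa(S^\star,Q^\star)\leq\kappa^\star$.

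At most $20U\leq n/2$ of the last $n$ blocks have $G>1/20$. Hence, both groups end with $Q\geq Q^\star-1+n/50\geq Q^\star+D$. From the start of the chosen block, $S_\cA+S_\cB$ grows by at most $2U$. So, one of the groups, say $\cA$, ends with $S\leq S^\star+U+1\leq S^\star+\sqrt D$. From now on, $(S^\star,Q^\star)$ refers to this group.

Let $\E$ be the expectation under $\nu_{S^\star,Q^\star}$. For all $z\geq0$, $S\leq S^\star+z$, and $Q\geq Q^\star+D$, we have
\begin{equation}
\label{eq:flat}
\kappa(S,Q)\leq\kappa(S^\star+z,Q^\star+D)
=\frac{\E[\beta e^{\beta z-\beta^2D}]}{\E[e^{\beta z-\beta^2D}]}
\leq\frac{\kappa^\star e^{z^2/(4D)}}{1-\kappa^\star\sqrt D}
\leq2\kappa^\star e^{z^2/(4D)},
\end{equation}
where we used $\beta z-\beta^2D\leq z^2/(4D)$ and $e^{-x^2}\geq1-x$ for $x\geq0$.

\emph{Step 3: making expert 2 bad.}
Play $J=\lfloor1/(5\kappa^\star)\rfloor$ more rounds. Note that $1\leq J\leq T/3$ and $J=\Theta(\sqrt T/\epsilon)$. In these rounds, use
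\[
\bg_t=(0,1,\gamma_t,\gamma_t),\qquad\text{where }\gamma_t=\frac{x_{t,2}}{x_{t,1}+x_{t,2}}~.
\]
The loss of the algorithm is $\gamma_t$. So, the coins of experts 1 and 2 are $\gamma_t\geq0$ and $\gamma_t-1\leq0$. Let $Y$ be the running sum of the $\gamma_t$.

For expert 2, \eqref{eq:flat} applies with $z=\sqrt D$ and gives $\kappa\leq3\kappa^\star$. By \eqref{eq:speed}, the logarithm of its bet decreases in total by at most $\frac92\kappa^\star J\leq1$.
For expert 1, as long as $Y\leq H$, \eqref{eq:flat} applies with $z=\sqrt D+H$ and gives $\kappa\leq2\kappa^\star\sqrt{e/\epsilon}$. By \eqref{eq:speed} and \eqref{eq:small}, the logarithm of its bet increases in total by at most $1$.

The two bets were equal at the start of this step. So, every round that starts with $Y\leq H$ has $b_2/b_1\geq e^{-2}$, and therefore $\gamma_t\geq e^{-2}p$. Hence, at the end $Y\geq\min\{e^{-2}pJ,H\}$.

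Take $\bu=(\frac12,0,\frac{1-p}2,\frac p2)$, which has $\KL=\frac12\ln\frac1{1-p}\leq p$, $\tau=p$, and $|h_i|\leq1$. After the blocks, $R_t(\bu)=R_t(\bpi)\geq0$. Each round of Step 3 adds $\gamma_t/2$ to this regret. Padding with zeros, we get $R_T(\bu)\geq Y/2$.
\end{proof}

To get the lower bound in Theorem~\ref{thm:main}, suppose that nonnegative priors achieve \eqref{eq:goal} with $c$ large and $a=\alpha c^{-3}\ln c$, where $\alpha\in(0,1]$. Apply Proposition~\ref{prop:nonnegative} with $\epsilon=\sqrt{ca}\leq c^{-1/2}$, $p=\epsilon\sqrt{\ln(1/\epsilon)}\geq a$, and $T\geq\epsilon^{-2}$. We obtain
\[
C^{-2}\ln(1/\epsilon)\leq2cp=2\sqrt{\alpha\ln c\cdot\ln(1/\epsilon)}~.
\]
Since $\ln(1/\epsilon)\geq\frac12\ln c$, this implies $\alpha\geq1/(8C^4)$.

The separation is also visible in terms of $T$. Suppose that we ask for $R_T(\bpi)\leq3$, and take $p=\sqrt{(\ln T)/T}$. Any nonnegative prior that meets this request suffers regret $\Omega(\sqrt{T\ln T})$ against the comparator of Proposition~\ref{prop:nonnegative}. Instead, by \eqref{eq:twosided}, the prior $F_\epsilon$ with $\epsilon=T^{-1/2}$ meets the request and has regret $\mathcal{O}(\ln T)$ against the same comparator, on every sequence.

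\subsection{The Limit for Any Algorithm}
\label{sec:minimax}

Let $\overline\Phi$ be the tail function of the standard Gaussian distribution.

\begin{proposition}
\label{prop:minimax}
For the class of all algorithms and every $c>5/2$,
\[
\frac{1}{16c^3}\,\overline\Phi\left(\sqrt{2c}+\frac1{\sqrt{2c}}\right)^2\leq a(c)\leq\frac{73^2\,e^{5-2c}}{c\,(2c-5)^3}~.
\]
\end{proposition}

Since $\overline\Phi(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$, both sides are $\Theta(c^{-4}e^{-2c})$. For example, with $c=8$ the constant $\ln2$ can be replaced by $10^{-5}$, but not by $10^{-14}$.

\begin{proof}[Proof of the lower bound]
Let $\sigma=\sqrt{2c}$ and $\bpi=(1/2,1/2)$. Draw the $\bg_t$ independently and uniformly from $\{(0,1),(1,0)\}$, so that $\E[R_T(\bpi)]=0$. Let $Z=T^{-1/2}\sum_t(g_{t,2}-g_{t,1})$. For $\bu=(\frac{1+\theta}2,\frac{1-\theta}2)$, we have
\[
R_T(\bu)=R_T(\bpi)+\frac{\theta Z\sqrt T}{2}
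\qquad\text{and}\qquad
2\KL=\sum_{j\geq1}\frac{\theta^{2j}}{j(2j-1)}\leq\theta^2+\theta^4~.
\]
If $|Z|<\sigma+1/\sigma$, use \eqref{eq:goal} with $\theta=0$. Otherwise, use it with $\theta=\operatorname{sign}(Z)/\sigma$, for which $\sqrt{c\KL}\leq\frac12(1+\frac1{2\sigma^2})$ and $\theta Z\geq1+\frac1{\sigma^2}$. Overall,
\[
\frac{R_T(\bpi)}{\sqrt T}\leq\sqrt{ca}-\frac1{4\sigma^2}\mathbf{1}\{|Z|\geq\sigma+1/\sigma\}~.
\]
Take expectations and let $T\to\infty$. The central limit theorem gives $\sqrt{ca}\geq\overline\Phi(\sigma+1/\sigma)/(4c)$.
\end{proof}

\begin{proof}[Proof of the upper bound]
\emph{Step 1: reduction to martingales.}
This step follows \citet{FosterRS15}. For a random sequence $\bg_1,\dots,\bg_T\in\{0,1\}^d$, let $\bX=\frac2{\sqrt T}\sum_t(\E_{t-1}[\bg_t]-\bg_t)$, where $\E_{t-1}$ conditions on $\bg_1,\dots,\bg_{t-1}$. Suppose that a continuous function $B$ satisfies
\begin{equation}
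\label{eq:criterion}
\E\max_{\bu}\left[\langle\bu-\bpi,\bX\rangle-B(\bu)\right]\leq0
\end{equation}
for all such sequences. We claim that some algorithm guarantees $R_T(\bu)\leq\frac{\sqrt T}2B(\bu)$ for all $\bu$.

Define $\Psi_T(\bz)=\max_{\bu}[-\langle\bu,\bz\rangle-\frac{\sqrt T}2B(\bu)]$ and
\[
\Psi_{t-1}(\bz)=\min_{\bx\in\Delta^{d-1}}\max_{\bg\in[0,1]^d}\left[\langle\bg,\bx\rangle+\Psi_t(\bz+\bg)\right]~.
\]
The claim is that $\Psi_0(\boldsymbol 0)\leq0$. The functions $\Psi_t$ are convex, so $\bg$ can be restricted to $\{0,1\}^d$. Applying the minimax theorem in each round, we find a random sequence such that
\[
\Psi_0(\boldsymbol 0)=\E\Big[\sum_t\min_i\E_{t-1}[g_{t,i}]+\Psi_T\Big(\sum_t\bg_t\Big)\Big]
\leq\frac{\sqrt T}2\,\E\max_{\bu}\left[\langle\bu,\bX\rangle-B(\bu)\right]~.
\]
Since $\E\langle\bpi,\bX\rangle=0$, the claim follows from \eqref{eq:criterion}.

Each $X_i$ is a sum of $T$ martingale differences, each lying in a predictable interval of length $2/\sqrt T$. For such sums, Hoeffding's lemma gives $\E[e^{\eta X_i}]\leq e^{\eta^2/2}$, and \citet[Corollary~2.2]{Pinelis06} gives $\Pr(\pm X_i\geq y)\leq5.7\,\overline\Phi(y)$. In particular,
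\begin{equation}
\label{eq:tail}
\Pr(|X_i|\geq y)\leq\frac{4.55}{y}\,e^{-y^2/2},\quad\forall y>0~.
\end{equation}

\emph{Step 2: a bound for each coordinate.}
Now, set $\sigma=\sqrt{2c-5}$, $\theta=8/\sigma$, and $\epsilon=73\,\sigma^{-3}e^{-\sigma^2/2}$. With $\ln_+=\max\{\ln,0\}$, define
\[
\lambda_i=\sqrt{\sigma^2+4\ln_+\frac{|h_i|}{\theta}}
\qquad\text{and}\qquad
\phi(x)=\int_\sigma^{\max\{\sigma,|x|\}}\theta\,e^{(y^2-\sigma^2)/4}\dd y~.
\]
For $y\geq\lambda_i$ the integrand is at least $|h_i|$. So, $h_ix\leq|h_i|\lambda_i+\phi(x)$ for all $x$, and
\begin{equation}
\label{eq:young}
\langle\bu-\bpi,\bX\rangle\leq\sum_i\pi_i|h_i|\lambda_i+\sum_i\pi_i\phi(X_i)~.
\end{equation}
The last sum does not depend on $\bu$. By \eqref{eq:tail} and $1/y\leq y/\sigma^2$ for $y\geq\sigma$,
\begin{equation}
\label{eq:phi}
\E[\phi(X_i)]\leq\frac{4.55\,\theta}{\sigma^2}e^{-\sigma^2/4}\int_\sigma^\infty ye^{-y^2/4}\dd y=\frac{9.1\,\theta}{\sigma^2}e^{-\sigma^2/2}\leq\epsilon~.
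\end{equation}

\emph{Step 3: from the coordinates to the KL divergence.}
We now bound the first sum in \eqref{eq:young}, and we can assume $\tau>0$. We use $\ln_+z\leq z^2/(2e)$ and the fact that $\tau\ln(1+\frac z{2\tau})$ is nondecreasing in $\tau\in(0,2]$:
\[
\tau\ln_+\frac{|h_i|}\theta
\leq\tau\ln_+\frac{2\tau}\theta+\tau\ln\left(1+\frac{|h_i|}{2\tau}\right)
\leq\frac{\sigma^2\tau^3}{32e}+2\ln\left(1+\frac{|h_i|}4\right)~.
\]
By Cauchy--Schwarz, \eqref{eq:entropy}, $8e\geq18$, and \eqref{eq:pinsker},
\begin{equation}
\label{eq:tokl}
\Big(\sum_i\pi_i|h_i|\lambda_i\Big)^2
\leq\tau\sum_i\pi_i|h_i|\lambda_i^2
\leq\sigma^2\left(\tau^2+\frac{\tau^4}{8e}\right)+8\KL
\leq(2\sigma^2+8)\KL~.
\end{equation}
Note that the fourth-order term in \eqref{eq:pinsker} is what allows $\theta$ to be as small as $8/\sigma$.

\emph{Step 4: conclusion.}
Let $B_1(\bu)=\sqrt{(2\sigma^2+8)\KL}$ and $B_2(\bu)=\KL/(2\epsilon)$. For both $j=1$ and $j=2$, we have
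\[
\E\max_{\bu}\left[\langle\bu-\bpi,\bX\rangle-B_j(\bu)\right]\leq\epsilon~.
\]
For $j=1$, this follows from \eqref{eq:young}, \eqref{eq:phi}, and \eqref{eq:tokl}. For $j=2$, it follows from \eqref{eq:dv}, Jensen's inequality, and Hoeffding's lemma with $\eta=2\epsilon$. Both maxima are nonnegative, because we can take $\bu=\bpi$. So, the larger one is at most their sum, and $B=2\epsilon+\min\{B_1,B_2\}$ satisfies \eqref{eq:criterion}. Finally,
\[
B^2\leq4\epsilon^2+4\epsilon B_2+B_1^2=4\epsilon^2+(2\sigma^2+10)\KL=4(\epsilon^2+c\KL)~.
\]
Hence, \eqref{eq:goal} holds with $a=\epsilon^2/c$.
\end{proof}

This last algorithm is defined by backward induction, and I make no claim about its efficiency. I also do not know the exact exponent for Squint with arbitrary priors. The results above place it between $c/8$ and $2c$.

\section{History Bits}

The connection between the shifted KT potentials and a Beta prior, which motivates the Gaussian prior of \citet{Orabona26}, also appears in \citet{vanderHoevenVEK18}.

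The study of the regret against $\bpi$ goes back to \citet{EvenDarKMW08}. They proved that $\mathcal{O}(\sqrt T)$ regret to the best expert forces $\Omega(\sqrt T)$ regret to the average, which implies $a(c)>0$. They also proved a polynomial trade-off for algorithms that depend only on the differences of the cumulative losses, by making the losses oscillate where the weights move quickly. Lemma~\ref{lemma:block} borrows this idea. However, their theorem does not cover Squint. Indeed, by \eqref{eq:onesided}, a nonnegative prior can have constant regret to the average and $\mathcal{O}(\sqrt{T\ln(dT)})$ regret to the best expert. The obstruction in Proposition~\ref{prop:nonnegative} is a different one, and it comes from the comparators close to $\bpi$.

Trade-offs between the regret to one benchmark and the regret to the others were further studied by \citet{KapralovP11}, \citet{Koolen13}, and \citet{SaniNL14}. The lower bound in Proposition~\ref{prop:minimax} is the random-walk argument of this line of work, applied to a comparator at distance $1/\sqrt{2c}$ from $\bpi$. Note that some of these algorithms treat the benchmark as a special expert with its own update. Section~\ref{sec:lower} does not apply to them, because in Squint all the experts share the same $F$.

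The closest upper bounds are those of \citet{ZhangCP22}. They run a one-dimensional parameter-free algorithm for each expert, centered at $\pi_i$, and obtain a divergence term smaller than $\sqrt{\KL}$. The first inequality in \eqref{eq:twosided} has the same shape as their coordinate-wise bounds. So, I do not claim as new that \emph{some} algorithm has an exponentially small $a$. To the best of my knowledge, the new results are the tight limits for symmetric and for nonnegative priors, the fact that negative betting fractions overcome both, and the exact order $c^{-4}e^{-2c}$ for any number of experts.

\end{document}
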